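# Positioning a Movable Antenna Under Persistent Drift: CSI Is Asymptotically Worth at Most One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A movable antenna (MA) benefits from fading only if it finds and reaches a favorable position before the channel changes. Existing no-regret guarantees for doing so without channel state information (CSI) require the average drift to vanish. We determine the optimal long-run rate when the drift persists, for Gauss–Markov Rayleigh fading with any smooth angular spectrum and an antenna that observes only its own noisy rate. Let the region have dimension $d$ and side $D$, and let $\ell$ be the distance the antenna can cover in a coherence time. As $D,\ell\to\infty$, a clairvoyant antenna attains the power gain $d\ln\min(D,\ell)$, and the best CSI-free antenna attains $d\ln\min(D,\ell^{1/m})$. Here $m=2$ for a plane or a volume under three-dimensional scattering, and $m=1$ otherwise. The optimal regret per slot in a large region is therefore exactly one bit in the first case and zero in the second. The limit is attained by HoloMove, a policy that can locate a peak inside a volume from rates measured on two thin plates. No policy does better, even with phase measurements.

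## I. Introduction

Movable and fluid antennas improve a link by selecting the position at which a fading field is received [1], [2]. When the field is known and repositioning is instantaneous, the benefit grows with the size and dimension of the region [3]. A mechanical antenna has a finite speed, however [4], and it measures the channel only along its own path. The survey [5] lists this latency, and the acquisition of CSI that ages during a sweep, as open problems. They raise a basic question: how much of the ideal gain can be realized?

Choi, Tae, Lee, and Hong [6] made this question precise. Their antenna observes one noisy rate per slot, has a speed limit, pays for movement, and competes with a clairvoyant oracle that has the same actuator. They prove a regret bound of $\tilde O(T^{7/8}V_T^{1/8})$ under a variation budget $V_T$, and they treat arrays in [7]. The bound is sublinear when $V_T=o(T)$. As they note, a statistically stationary drift, such as that of their main experiments, has $V_T=\Theta(T)$. The quantity of interest is then the regret per slot, whose optimal value has remained unknown.

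The learning literature does not supply this value. Near-optimal rates are known under a variation budget [8], and Gauss–Markov drift is analyzed in [9], [10]. These results concern a fixed domain with free movement and hold up to constant or logarithmic factors. The entire power gain of an MA is logarithmic, so its leading constant is needed, together with its dependence on the region and the speed.

We keep the feedback, actuator, energy cost, and oracle of [6], and study rich scattering in one, two, and three dimensions. Our contributions are the following.

- We determine the long-run rates of the oracle and of the best CSI-free policy to within $o(1)$ bits. Their difference is asymptotically at most one bit, and it does not depend on the signal-to-noise ratio (SNR), the energy cost, or the shape of the angular spectrum.
- We prove a converse for all adaptive policies. It rests on a bound for the largest value of a random wave that can be found with a given number of adaptive linear measurements.
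- We propose **HoloMove**, which meets the converse using rates alone. In a volume, and in a plane under horizontal scattering, it ranks polynomially more positions than it has time to visit.

Several ingredients have precedents. The degrees of freedom of a wave field are known to scale with the boundary of a region [11], [12]. The exponent in our counting inequality (12) is that of the orthonormal restriction theorem of Frank and Sabin [13], although an elementary argument suffices here. HoloMove borrows the reference wave of holography [14], the two-plane geometry of phaseless antenna measurement [15], and the spectral method with fresh samples from phase retrieval [16]. The guarantees of [16] require independent Gaussian measurement vectors. Here the measurements are fixed by wave propagation, and the analysis draws its fresh randomness from the drift of the unknown field.

Section II states the problem, Section III develops the policy, and Section IV gives the converse and the main theorem. Section V concludes, and the appendices complete the proofs.

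## II. System Model and Problem Formulation

### A. System Model

Lengths are measured in units of $\lambda/2\pi$, where $\lambda$ is the wavelength. A single antenna moves in $\mathcal D=[0,D]^d$ from a given point $x_0$, subject to

$$|x_t-x_{t-1}|\le\rho. \tag{1}$$

Waves arrive from directions on the unit sphere $\mathbb S^{s-1}$, with $s=2$ for horizontal scattering and $s=3$ for three-dimensional scattering. We take $1\le d\le s$ and regard $\mathbb R^d$ as a subspace of $\mathbb R^s$.

**Assumption 1 (Channel).** The field $h_t(x)$, $t\in\mathbb Z$, is circularly symmetric complex Gaussian, with

$$\mathbb E\big[h_t(x)\overline{h_{t'}(x')}\big]=e^{-|t-t'|/n}\,k(x-x'),\qquad k(z)=\int_{\mathbb S^{s-1}}e^{\jmath\theta\cdot z}f(\theta)\,d\theta, \tag{2}$$

where $f$ is a $C^\infty$ probability density and the integer $n$ is the coherence time in slots.

This covers Clarke's model, isotropic scattering, and spectra confined to a sector. At SNR $\gamma>0$, the reward and the observation are

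$$g_t(x)=\log_2\big(1+\gamma|h_t(x)|^2\big),\qquad r_t=g_t(x_t)+\epsilon_t .$$

The duty factor of [6] only rescales the reward and is omitted.

**Assumption 2 (Noise).** The $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$, and are independent of the channel.

### B. Problem Formulation

A CSI-free policy $\pi$ selects $x_t$ from its earlier positions and observations. It knows the channel statistics and may randomize. With energy coefficient $c_{\rm e}\ge0$, its value is

$$\mathrm{Val}_T(\pi)=\mathbb E\sum_{t=1}^T\big(g_t(x_t)-c_{\rm e}|x_t-x_{t-1}|\big).$$

The oracle sees the whole channel in advance and maximizes the same sum subject to (1). We write $\mathrm{OPT}_T$ for the expectation of this maximum, and $\mathcal R_T(\pi)=\mathrm{OPT}_T-\mathrm{Val}_T(\pi)$ for the regret. Define

$$\ell\triangleq\rho n,\qquad m\triangleq\min(d,s-1),\qquad \Lambda\triangleq\min(D,\ell^{1/m}).$$

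We hold $f,\gamma,\sigma_\epsilon,c_{\rm e}$ fixed and take limits along any sequence with

$$D,\ell\to\infty,\qquad \rho\le1,\qquad \ln\ln n=o(\ln\ell),\qquad T\ge n\ln^2 n. \tag{3}$$

The stroke $\rho$ may thus be constant or polynomially small in $n$, and $D$ may grow at any rate.

## III. Proposed HoloMove

A cube of side $R$ contains about $R^d$ distinguishable positions, but the field in it has only about $R^m$ degrees of freedom. HoloMove works in nearly the largest cube whose degrees of freedom can be sampled in one coherence time.

### A. Scanning and Holding

Fix $0<\delta\le1/20$ and set

$$R=\lfloor\Lambda^{1-15\delta}\rfloor,\qquad L=\lceil R^{9\delta}\rceil,\qquad H=\lceil nR^{-\delta}\rceil .$$

Time is divided into epochs of $H$ slots. In each epoch the antenna performs a raster scan on a fixed schedule, travels to a target $\hat x$, and stays there. Since $R=o(D)$, the sets used below fit in $\mathcal D$ within distance $O(R)$ of $x_0$. The scan and the journeys take $S=O(R^mL/\rho)$ slots. As $\ell\ge R^{m+15\delta}$,

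$$S/n=O(R^{-6\delta}),\qquad S/H=O(R^{-5\delta}). \tag{4}$$

Each observation is converted into an unbiased estimate of the centered power,

$$\frac1\gamma\Big(\frac{2^{r_t}}{\mathbb E\,2^{\epsilon_t}}-1\Big)-1=|h_t(x_t)|^2-1+\big(\gamma^{-1}+|h_t(x_t)|^2\big)\zeta_t, \tag{5}$$

where the variables $\zeta_t=2^{\epsilon_t}/\mathbb E\,2^{\epsilon_t}-1$ are i.i.d., centered, and have all moments.

If $d<s$, then $m=d$ and every candidate can be visited. The antenna averages (5) over $L$ slots at each integer point of a cube of side $R$ and selects the largest average. The rest of this section treats $d=s$, where $m=d-1$.

### B. Plates and Propagators

For smooth $A$ and $\hat z=z/|z|$, the stationary phase formula [17, Sec. 7.7] states that, as $|z|\to\infty$,

$$\int A(\theta)e^{\jmath\theta\cdot z}d\theta=|z|^{-\frac{s-1}2}\Big[\mu A(\hat z)e^{\jmath|z|}+\bar\mu A(-\hat z)e^{-\jmath|z|}+O(|z|^{-1})\Big], \tag{6}$$

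where $\mu=(2\pi)^{(s-1)/2}e^{-\jmath\pi(s-1)/4}$.

Put $A_+(\theta)=\mu f(\theta)$ and $A_-(\theta)=\bar\mu f(-\theta)$. There is a small open spherical cap carrying a smooth function $V$ with

$$VA_++\bar VA_-=1. \tag{7}$$

If $f$ is even, take a cap on which $f>0$ and set $V=1/(2A_+)$. Otherwise take a cap on which $f(\theta)\ne f(-\theta)$ and set $V=(\bar A_+-A_-)/(|A_+|^2-|A_-|^2)$.

Choose coordinates $y=(y_\perp,y_s)$ so that the cap is centered at $e_s$. The two plates and the candidate set are

$$\mathcal S_0=\{y\in\mathbb Z^s:|y_\perp|_\infty\le c_0R,\ 0\le y_s<L\},\qquad \mathcal S_1=\mathcal S_0+Re_s,$$
$$\mathcal X=\{x\in\mathbb Z^s:|x|_\infty\le c_1R\}.$$

The constant $c_0$ is small enough that all directions from $\mathcal S_0$ to $\mathcal S_1$ lie in a fixed compact part of the cap. The constant $c_1>0$ is fixed in Lemma 5. Each plate has $L$ layers of $N\asymp R^m$ points. We write $\langle\cdot\rangle$ for the average of a function over its domain.

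The propagator $P$ maps functions on either plate to functions on the other:

$$(P\phi)(y)=\langle p(y,\cdot)\phi\rangle,\qquad p(y,y')=2|z|^{m/2}\,\mathrm{Re}\big(V(\hat z)e^{-\jmath|z|}\big).$$

Here $z$ is the vector from the point in $\mathcal S_0$ to the point in $\mathcal S_1$, so $p$ is real and symmetric.

The propagator $Q$ maps functions on $\mathcal S_0$ to functions on $\mathcal X$. Take a smooth even $\chi:\mathbb R^m\to[0,1]$, compactly supported in the open unit ball, with $\int(1-\chi(\theta_\perp))^2f(\theta)\,d\theta\le\delta^2/2$. Set

$$(Q\phi)(x)=\frac1L\sum_{y\in\mathcal S_0}q(x-y)\phi(y),\qquad q(z)=\frac{2}{(2\pi)^m}\int\chi(\nu)e^{\jmath\nu\cdot z_\perp}\cos\big(z_s\sqrt{1-|\nu|^2}\big)\,d\nu .$$

### C. Recovering the Phase from Earlier Scans

If the complex field on $\mathcal S_0$ were known, $Q$ would approximately reproduce it on $\mathcal X$. Only its power is measured. However, multiplying the power by a reference that is correlated with the field produces a term proportional to the field, and propagation from a thick plate suppresses the other terms. HoloMove builds such a reference from random noise by passing it between the plates through a sequence of old scans.

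Let $\Delta$ be the smallest multiple of $H$ with $\tau\triangleq e^{-\Delta/n}\le R^{-\delta}$, so that $\tau\asymp R^{-\delta}$. Let $K=2\lceil2/\delta\rceil+2$. Take $K$ scans spaced $\Delta$ slots apart, the last being the current one, and let $W_j$ denote the estimates (5) of scan $j$ on $\mathcal S_{j\bmod2}$. With a seed $\xi$ on $\mathcal S_0$ having i.i.d. $\mathcal N(0,NL)$ entries, compute

$$b_0=P\xi,\qquad b_j=\tau^{-1}P(W_jb_{j-1})\quad(1\le j<K),\qquad b_K=\tau^{-1}Q(W_Kb_{K-1}). \tag{8}$$

The target maximizes $b_K$ over a fixed half $\mathcal X'$ of $\mathcal X$. This half is specified in Appendix B-C and depends only on the statistics.

> **Algorithm 1: HoloMove, one epoch, $d=s$**
> 1. Scan both plates and store one estimate (5) per point.
> 2. If fewer than $K\Delta$ slots have elapsed, wait for the next epoch.
> 3. Draw $\xi$ and compute (8).
> 4. Move to $\hat x\in\arg\max_{x\in\mathcal X'}b_K(x)$ and hold until the epoch ends.

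Both propagators are convolutions. Once their kernels and $\mathcal X'$ have been tabulated offline, an epoch costs $O((KR^mL+R^d)\log R)$ operations.

## IV. Regret Analysis

### A. Preliminaries

By (6), $|k(z)|^2\le C(1+|z|)^{-(s-1)}$. We use two standard facts about Gaussian maxima.

**Lemma 1 (Extremes).** *Let $h$ be a circular Gaussian field with covariance $k$.*

*(i) For $0<\vartheta<1$ and a $d$-dimensional cube $\mathcal B$ of side $R\ge1$, we have $\mathbb E\exp(\vartheta\sup_{\mathcal B}|h|^2)\le C_\vartheta R^d$. The same holds for each first partial derivative of $h$.*

*(ii) For each $\delta\in(0,1)$ there is $c>0$ such that every sufficiently large finite $1$-separated set $\mathcal Y$ satisfies $\max_{\mathcal Y}\mathrm{Re}\,h\ge(1-\delta)\sqrt{\ln|\mathcal Y|}$ with probability at least $1-|\mathcal Y|^{-c}$.*

*Proof.* The variables $\mathrm{Re}(e^{\jmath\psi}h(x))$ have variance $1/2$, and those of a derivative have variance at most $1/2$. The Borell–TIS inequality [18, Ch. 2] gives (i) on a unit cube, and we sum over unit cubes.

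For (ii), the decay of $k$ gives a subset of size $c_\delta|\mathcal Y|$ whose pairwise correlations have modulus at most $\delta$. Sudakov–Fernique comparison with independent variables [18, Ch. 2] shows that its expected maximum is at least $(\sqrt{1-\delta}-o(1))\sqrt{\ln|\mathcal Y|}$. Gaussian concentration completes the proof. ∎

### B. Bounding the Attainable Gain

For a space–time field $v$, define the seminorm $[v]$ by

$$[v]^2=\mathbb E\max\frac1T\sum_{t=1}^T|v_t(x_t)|^2,$$

where the maximum is over trajectories satisfying (1). For a fixed integer $\kappa\ge1$, let $M=\kappa n$ and

$$u_t=h_t-e^{-\kappa}h_{t-M}. \tag{9}$$

The field $u_t$ has covariance $(1-e^{-2\kappa})k$ and depends only on the channel innovations in $(t-M,t]$.

**Lemma 2 (Gain of the oracle).** $[h]^2\le(d+o(1))\ln\min(D,\ell)$.

*Proof.* The bound in terms of $D$ follows from Lemma 1(i). For the bound in terms of $\ell$ we use the coarse-graining familiar from last-passage percolation.

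Divide time into $I=\lceil T/M\rceil$ blocks of $M$ slots, and tile space with cubes of side $\rho M$. Let $\mathcal B_i$ be the cube containing $x_{(i-1)M}$. During block $i$ the trajectory stays in the concentric cube $3\mathcal B_i$, and there are at most $3^{dI}$ possible sequences $(\mathcal B_i)$. Put

$$\Xi_i(\mathcal B)=\frac1M\sum_{t\in\text{block }i}\ \sup_{3\mathcal B}|u_t|^2 .$$

Jensen's inequality and Lemma 1(i) give $\mathbb Ee^{\vartheta\Xi_i(\mathcal B)}\le C_\vartheta(\rho M)^d$. The odd blocks are mutually independent, as are the even blocks. Applying $\mathbb E\max X\le\vartheta^{-1}\ln\sum\mathbb Ee^{\vartheta X}$ to each family and adding gives

$$\mathbb E\max_{(\mathcal B_i)}\sum_i\Xi_i(\mathcal B_i)\le\vartheta^{-1}I\big(d\ln(\rho M)+C'_\vartheta\big).$$

Since $IM/T\to1$ and $\vartheta<1$ is arbitrary, $[u]^2\le(d+o(1))\ln\ell$. By (9) and stationarity, $[h]\le[u]+e^{-\kappa}[h]$. Finally, $\kappa$ is arbitrary. ∎

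A CSI-free policy may infer the field at positions it has never visited. The next lemma limits every such inference, including inference from noiseless measurements.

**Lemma 3 (Adaptive measurements).** *Let $u$ be a circular Gaussian field with covariance $ck$, where $0<c\le1$. A procedure adaptively queries at most $J$ values or derivatives of $u$ and outputs a point $\hat x$ of a fixed $d$-dimensional cube of side at most $J$. Then, uniformly over procedures as $J\to\infty$,*

$$\mathbb E|u(\hat x)|^2\le\big(d/m+o(1)\big)\ln J. \tag{10}$$

*Proof.* It suffices to take $c=1$. Write $u(x)=\mathsf Z(\varphi_x)$, where $\mathsf Z$ is complex white noise on $L^2(f\,d\theta)$ and $\varphi_x(\theta)=e^{\jmath\theta\cdot x}$.

Fix $\eta\in(0,1)$. Round $\hat x$ to a nearest point $\tilde x$ of $\eta\mathbb Z^d$, and let $\mathcal Y$ be the set of possible rounded points, so that $|\mathcal Y|\le C_\eta J^d$. By Lemma 1(i), rounding changes $u(\hat x)$ by $O(\eta\sqrt{\ln J})$ in $L^2$. Append the query $u(\tilde x)$.

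By Gram–Schmidt, with dummy queries if necessary, we may assume that the queries are $\mathsf Z(e_1),\dots,\mathsf Z(e_{J+1})$ for predictable orthonormal vectors $e_i$. Given the earlier answers, each answer is $\mathcal{CN}(0,1)$. Define

$$Y(x)=\sum_i(\varphi_x,e_i)\,\mathsf Z(e_i),\qquad v_i(x)=\sum_{j\le i}|(\varphi_x,e_j)|^2\le1 .$$

Then $u(\tilde x)=Y(\tilde x)$.

*Counting the predictable positions.* Let $\mathcal A=\{x\in\mathcal Y:v_{J+1}(x)>\eta^2\}$, and let $\Pi$ be the projection onto the span of the $e_i$. Cauchy–Schwarz in the Hilbert–Schmidt norm gives

$$\eta^2|\mathcal A|\le\operatorname{tr}\Big(\Pi\sum_{x\in\mathcal A}\varphi_x\varphi_x^*\Big)\le\sqrt{J+1}\,\Big(\sum_{x,x'\in\mathcal A}|k(x-x')|^2\Big)^{1/2}. \tag{11}$$

If $x'$ is the $i$-th nearest grid point to $x$, then $1+|x-x'|\ge c_\eta i^{1/d}$. Since $m\le s-1$, the double sum is at most $C_\eta|\mathcal A|\sum_{i\le|\mathcal A|}i^{-m/d}\le C'_\eta|\mathcal A|^{2-m/d}\ln J$. Hence, in every realization,

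$$|\mathcal A|\le C''_\eta(J\ln J)^{d/m}. \tag{12}$$

*Handling adaptivity.* Suppose a martingale has conditionally circular Gaussian increments whose predictable variances sum to at most $v$. Its total increment $X$ satisfies

$$\mathbb E\exp(\vartheta|X|^2/v)\le(1-\vartheta)^{-1}. \tag{13}$$

Indeed, adding a last increment that brings the variance to exactly $v$ produces a $\mathcal{CN}(0,v)$ variable, and Jensen's inequality applies.

Split $Y(x)=Y'(x)+Y''(x)$, where $Y'$ contains the terms with $v_i(x)\le\eta^2$. This condition is predictable, so (13) gives

$$\mathbb E\max_{\mathcal Y}|Y'|^2\le2\eta^2\ln(2|\mathcal Y|).$$

The remainder $Y''(x)$ vanishes unless $x\in\mathcal A$. The first index $i$ with $v_i(x)>\eta^2$ is known before the $i$-th answer arrives. Applying (13) conditionally from that moment gives

$$\mathbb E\big[\mathbf 1\{x\in\mathcal A\}e^{\vartheta|Y''(x)|^2}\big]\le\frac{\Pr(x\in\mathcal A)}{1-\vartheta}.$$

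Summing over $x$ and using (12),

$$\mathbb E\max_{\mathcal Y}|Y''|^2\le\frac1\vartheta\ln\Big(1+\frac{\mathbb E|\mathcal A|}{1-\vartheta}\Big)\le\frac{d/m+o(1)}{\vartheta}\ln J .$$

Combine the rounding error, $Y'$, and $Y''$ by Minkowski's inequality, and let $\eta\to0$ and $\vartheta\to1$. ∎

**Lemma 4 (Gain without CSI).** *Uniformly over CSI-free policies,*

$$\frac1T\sum_{t=1}^T\mathbb E|h_t(x_t)|^2\le\big(d/m+o(1)\big)\ln\ell .$$

*This remains true if the policy also observes $h_t(x_t)$ in independent complex Gaussian noise of fixed positive variance.*

*Proof.* By (9), the square root of the left side is at most $\max_t(\mathbb E|u_t(x_t)|^2)^{1/2}+e^{-\kappa}[h]$. By Lemma 2, it suffices to prove the bound for $\mathbb E|u_t(x_t)|^2$ at each fixed $\kappa$.

Fix $t$. The covariance (2) is separable, so Gaussian regression gives

$$h_{t'}=\beta_{t'}u_t+h^\perp_{t'}\qquad(t'\le t),$$

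with $h^\perp$ independent of the field $u_t$. The scalars $\beta_{t'}$ are bounded by $2$ and vanish for $t'\le t-M$. Condition on $h^\perp$, on the policy's randomization, and on the noise up to slot $t-M$. This fixes $x_{t-M}$, read as $x_0$ if $t\le M$. The rest of the path lies in a fixed cube $\mathcal B$ of side $2\rho M$.

Consider a modified experiment in which, when the feedback is generated, $u_t(x)$ is replaced by its Taylor polynomial of degree $\lceil\ln n\rceil$ about the nearest integer point. Every derivative of $u_t$ has variance at most one. The expected largest remainder on $\mathcal B$ is therefore at most

$$C(\rho M)^d\sum_{j>\ln n}d^j/j!=O(n^{-10}).$$

The feedback is Gaussian with a mean that is Lipschitz in the channel. Coupling slot by slot, the two experiments produce the same $x_t$ except with probability $O(n^{-9})$. By Lemma 1(i) and Cauchy–Schwarz, this exception contributes $o(1)$ to $\mathbb E|u_t(x_t)|^2$.

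A path of length $\rho M$ has $O(\rho M)$ nearest integer points. The modified experiment can thus be simulated with $J=C\rho M\ln^dn$ adaptive queries of $u_t$. By (3), $\ln J\sim\ln\ell$, and Lemma 3 applies. ∎

### C. Main Result

The following proposition, proved in Appendix B, shows that HoloMove's target is nearly as good as the best position in its cube.

**Proposition 1 (Quality of the target).** *Fix $\delta$, and let $t^*$ be the last slot of a scan after which HoloMove selects a target. There is $c>0$ such that, with probability $1-O(R^{-c})$,*

$$|h_{t^*}(\hat x)|\ge(1-8\delta)\sqrt{d\ln R}.$$

**Theorem 1 (Optimal rate and regret).** *Under Assumptions 1 and 2, in the limit (3),*

$$\frac{\mathrm{OPT}_T}{T}=\log_2\big(\gamma d\ln\min(D,\ell)\big)+o(1), \tag{14}$$

$$\sup_\pi\frac{\mathrm{Val}_T(\pi)}T=\log_2\big(\gamma d\ln\min(D,\ell^{1/m})\big)+o(1). \tag{15}$$

*Consequently,*

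$$\inf_\pi\frac{\mathcal R_T(\pi)}T=\log_2\frac{\ln\min(D,\ell)}{\ln\min(D,\ell^{1/m})}+o(1)\ \le\ 1+o(1). \tag{16}$$

*HoloMove attains (15) to within $O(\delta)+o(1)$. The value (14) is attainable with causal knowledge of the whole field, and (15) is unchanged if noisy complex measurements are added as in Lemma 4.*

The proof is given in Appendix A. For $D\ge\ell$, the theorem reads as follows.

| Region | Scattering | Oracle gain | CSI-free gain | Regret per slot |
|---|---|---|---|---|
| Line | either | $\ln\ell$ | $\ln\ell$ | 0 |
| Plane | horizontal | $2\ln\ell$ | $2\ln\ell$ | 0 |
| Plane | three-dimensional | $2\ln\ell$ | $\ln\ell$ | 1 bit |
| Volume | three-dimensional | $3\ln\ell$ | $\tfrac32\ln\ell$ | 1 bit |

On a line, which is the geometry of [6], the optimal regret per slot vanishes however large the region is. In the last two rows the CSI-free gain saturates at $D=\sqrt\ell$, while the oracle gain grows until $D=\ell$. For $D=\ell^a$ with $\frac12\le a\le1$, the regret is $\log_2(2a)$.

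The best of $\ell$ prescribed positions has mean power at most $1+\ln\ell$. In the second and fourth rows, inference at unvisited positions therefore improves on a sweep lasting one coherence time by factors of $2$ and $3/2$.

**Remark 1 (Linear regression on the rewards).** The reward depends on the channel only through $|h|^2$, so its spatial covariance is $O(|k|^2)$. Apply (11) to the centered rewards, with $\Pi$ the projection onto $J$ observations at prescribed positions and slots. Since $|k|^4$ is summable up to a logarithm, linear regression explains a fixed fraction of the variance at only $O(J\ln J)$ grid points. The converse permits about $J^{d/m}$. This is why (8) is nonlinear in the observations.

## V. Conclusion

We determined the asymptotically optimal rate of a speed-limited antenna that learns a persistently drifting Rayleigh channel from its own rewards. With CSI, the antenna can exploit the largest region it can cross in a coherence time. Without CSI, it can exploit the largest region whose degrees of freedom it can sample in that time. The resulting gap is at most one bit.

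The result is a limit theorem. Its error terms decay slowly, and we make no claim about the performance of HoloMove on regions of a few wavelengths. Second-order terms, non-Markovian Doppler spectra, and arrays remain open.

## Appendix A: Proof of Theorem 1

*Upper bounds.* Drop the energy cost and apply Jensen's inequality to the logarithm. Lemma 2 then gives the upper bound in (14). A policy's trajectory satisfies (1), so Lemmas 2 and 4 bound its mean power by $(d+o(1))\ln\Lambda$. This gives the upper bound in (15), with or without complex measurements.

*HoloMove.* The target is independent of the innovations after $t^*$. During the hold, $h_t(\hat x)$ therefore equals $(1-O(R^{-\delta}))h_{t^*}(\hat x)$ plus an independent Gaussian of variance $O(R^{-\delta})$. By Proposition 1, each holding slot earns at least

$$\log_2\big(\gamma(1-9\delta)^2d\ln R\big) \tag{17}$$

with probability $1-O(R^{-c})$.

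Rewards are nonnegative, and (17) is $O(\ln\ln R)$. By (4), the slots spent scanning or traveling form a fraction $O(R^{-5\delta})$ of the horizon. The warm-up forms a fraction $O(n\ln R/T)=O(1/\ln n)$. These slots, the failure probability, and the energy together cost $o(1)$ per slot. Since $\ln R\sim(1-15\delta)\ln\Lambda$, the rate is at least $\log_2(\gamma d\ln\Lambda)-O(\delta)-o(1)$. As $\delta$ is arbitrary, (15) follows.

*Causal CSI.* Use the same epochs with $R=\lfloor\min(D,\ell)^{1-15\delta}\rfloor$ and no scan. At the start of each epoch, move to the best integer point of a fixed cube of side $R$ near $x_0$. The journey takes $O(R/\rho)=O(nR^{-15\delta})$ slots. Lemma 1(ii) replaces Proposition 1, and the same accounting proves the lower bound in (14). Subtracting (15) from (14) gives (16). ∎

## Appendix B: Supporting Lemmas and Proof of Proposition 1

Constants in this appendix may depend on $\delta,f,\gamma,\sigma_\epsilon$. For a random function $F$ on a finite set, put $\|F\|^2=\mathbb E\langle|F|^2\rangle$. We write $F=F'+O(a)$ to mean $\|F-F'\|\lesssim a$.

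Call a random variable *polynomial* if it is a polynomial of bounded degree in the channel values, their conjugates, the seed, and the $\zeta_t$, and is affine in each $\zeta_t$. Such a variable satisfies

$$(\mathbb E|X|^r)^{1/r}\le C_r(\mathbb E|X|^2)^{1/2},\qquad 2\le r<\infty, \tag{18}$$

regardless of the number of arguments. This is hypercontractivity for Gaussian polynomials [19, Thm. 5.10] and for multilinear polynomials in i.i.d. centered variables with all moments [20, Chs. 9–10], applied in turn with Minkowski's inequality. By Hölder's inequality, polynomial functions satisfy

$$\|FF'\|\lesssim\max_y\|F(y)\|\cdot\|F'\|. \tag{19}$$

Suppose first that $d<s$. By (4) and (5), the average at each candidate $x$ differs from $|h_{t^*}(x)|^2-1$ by a polynomial of norm $O(L^{-1/2}+\sqrt{S/n})=O(R^{-3\delta})$. By (18) with $r$ large and a union bound, all these errors are at most $1$ with probability $1-O(1/R)$. Lemma 1(ii) then proves Proposition 1. From now on $d=s$.

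### A. The Propagators

Consider an operator $(\Gamma\phi)(x)=\langle\Gamma(x,\cdot)\phi\rangle$ with a real kernel, acting on functions on a plate. Call it *admissible* if its norm with respect to the averaging measures is $O(1)$ and $\langle\Gamma(\cdot,y)^2\rangle=O(N)$ for every $y$. Below, $w$ and $w'$ are independent circular Gaussian fields with covariance $k$.

**Lemma 5 (Propagation).** *For sufficiently small $c_1$ and large $R$:*

*(i) $P$ and $Q$ are admissible.*

*(ii) The kernel $p(y,y')k(y'-y)-1$ between the plates has operator norm $O(\tau)$.*

*(iii) $\mathbb E|Qw(x)-w(x)|^2\le\delta^2$ for every $x\in\mathcal X$.*

*Proof.* An operator bound that holds for every pair of layers also holds between the full sets, by Jensen's inequality. We may therefore fix $z_s$ when bounding norms.

We claim that for smooth $V'$ on the cap and $\omega\in\{\pm1,\pm2\}$, the kernel $V'(\hat z)e^{\jmath\omega|z|}$ has norm $O(R^{-m/2})$. By conjugation assume $\omega>0$. Cut off $V'$ inside the cap without changing it on the directions that occur. Since $|z|=z_s/\hat z_s$, formula (6) gives

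$$V'(\hat z)e^{\jmath\omega|z|}=\mu^{-1}(\omega z_s)^{m/2}\int V'(\theta)\theta_s^{-m/2}e^{\jmath\omega\theta\cdot z}d\theta+O(1/R).$$

As a sequence in $z_\perp\in\mathbb Z^m$, the integral has a bounded Fourier symbol, because $\theta_s$ is bounded below and $|\omega\theta_\perp|<\pi$. Plancherel's identity and the normalization $1/N$ bound the norm by $O(R^{m/2}/N+1/R)$. This is $O(R^{-m/2})$ since $m\le2$, which proves the claim.

The claim, together with $|z|^{m/2}=z_s^{m/2}\hat z_s^{-m/2}$ and $|p|\lesssim\sqrt N$, shows that $P$ is admissible. By (6) and (7),

$$p\,k(z)=1+\bar VA_+e^{2\jmath|z|}+VA_-e^{-2\jmath|z|}+O(1/R).$$

As $p$ is real and $k(-z)=\overline{k(z)}$, the claim gives (ii) in both directions.

For fixed $z_s$, the sequence $q(\cdot,z_s)$ has a symbol bounded by $2$. Its convolution norm and its Euclidean norm are thus at most $2$. The kernel of $Q$ is $Nq$, and $\mathcal X$ has $\Theta(N)$ points per layer, so $Q$ is admissible.

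For (iii), first extend $\mathcal S_0$ to an infinite slab. Fourier inversion shows that $Q$ then maps the plane wave $e^{\jmath\theta\cdot y}$ to

$$\chi(\theta_\perp)e^{\jmath\theta\cdot x}\Big(1+\frac1L\sum_{y_s=0}^{L-1}e^{-2\jmath\theta_s(x_s-y_s)}\Big)=\chi(\theta_\perp)e^{\jmath\theta\cdot x}+O(1/L),$$

since $|\theta_s|$ is bounded below on the support of $\chi$. The added points have $|z_\perp|\ge(c_0-c_1)R$ and $|z_s|\le c_1R+L$. For small $c_1$, the phases $\nu\cdot z_\perp\pm z_s\sqrt{1-|\nu|^2}$ then have gradient at least $|z_\perp|/2$ on that support. Integration by parts gives $|q(z)|\lesssim|z_\perp|^{-m-1}$, so the added points contribute $O(1/R)$. Integrating the squared error against $f$ gives at most $\delta^2/2+o(1)$. ∎

For admissible $\Gamma$, let $G(y,y')=\langle\Gamma(\cdot,y)\Gamma(\cdot,y')\rangle$. With $\langle\!\langle\cdot\rangle\!\rangle$ denoting the average over $y$ and $y'$,

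$$\|\Gamma F\|^2=\big\langle\!\big\langle G(y,y')\,\mathbb E[F(y)\overline{F(y')}]\big\rangle\!\big\rangle .$$

The function $G(y,\cdot)$ is the adjoint of $\Gamma$ applied to $\Gamma(\cdot,y)$. Also, $2m\ge s$, so $|k|^4$ sums to $O(\ln R)$ over a plate. For every $y$ in the plate, therefore,

$$\langle G(y,\cdot)^2\rangle\lesssim N,\qquad \langle|k(y-\cdot)|^4\rangle\lesssim\frac{\ln R}{NL}\lesssim\frac{\tau^8}N . \tag{20}$$

The second bound is where the thickness of the plate enters. Cauchy–Schwarz and the Schur test now give, for any function $a\ge0$,

$$\big\langle\!\big\langle|G(y,y')|\,|k(y-y')|^2a(y)a(y')\big\rangle\!\big\rangle\lesssim\tau^4\langle a^2\rangle. \tag{21}$$

### B. One Pass Between the Plates

**Lemma 6 (Linearization).** *Let a scan lie in $(t^-,t^+]$ and end at $t^+$, and let $W$ denote its estimates on one plate. Write $h_{t^+}=\sigma h_{t^-}+\sqrt{1-\sigma^2}\,w$, and suppose $\sigma\ge\tau$. Let $b$ be a real polynomial function on that plate, determined by the seed and by the channel and noise up to $t^-$. For admissible $\Gamma$,*

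$$\sigma^{-1}\Gamma(Wb)=2\,\mathrm{Re}\,\Gamma(w\bar h_{t^-}b)+O(\sigma\|b\|).$$

*In particular, the left side has norm $O(\|b\|)$.*

*Proof.* By (4), the drift during the scan changes each power by $O(\tau^3)$ in $L^2$. Expanding $|h_{t^+}|^2$ gives, at every point,

$$W=2\sigma\,\mathrm{Re}(w\bar h_{t^-})+(|w|^2-1)+Z+O(\sigma^2),$$

where $Z$ is the noise term of (5).

By (19), the last term contributes $O(\sigma^2\|b\|)$ to $\Gamma(Wb)$. The field $|w|^2-1$ is independent of $b$ and has covariance $|k|^2$, so it contributes $O(\tau^2\|b\|)$ by (21). The $\zeta_t$ of this scan are centered and independent of each other, of the channel, and of $b$. Hence

$$\|\Gamma(Zb)\|^2=\frac1{NL}\big\langle G(y,y)\,\mathbb E[Z(y)^2b(y)^2]\big\rangle\lesssim\|b\|^2/L\lesssim\tau^4\|b\|^2 .$$

Dividing by $\sigma$ proves the expansion, and (19) bounds its main term. ∎

The next lemma shows that, after one pass, only the average of $\phi=\bar h b$ matters for the following pass. This is what gives the reference a common phase across the plate.

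**Lemma 7 (Synchronization).** *Let $\phi$ be a deterministic complex function on one plate. On the other plate, put $U=2\,\mathrm{Re}\,P(w\phi)$ and $F=\bar wU-\langle\phi\rangle$. For admissible $\Gamma$,*

$$\|\Gamma(w'F)\|+\|\langle F\rangle\|\lesssim\tau\|\phi\|.$$

*Proof.* Normalize $\|\phi\|=1$, so that $\|U\|\lesssim1$. Define

$$B(y,y')=\mathbb E[\overline{w(y)}U(y')]=\langle p(y',\cdot)k(\cdot-y)\phi\rangle .$$

Between the plates, $|p|\lesssim N^{1/2}$ and $|k|\lesssim N^{-1/2}$. Thus $|B|\lesssim1$. The boundedness of $P$ gives $\langle|B(y,\cdot)|^2\rangle\lesssim1/N$, and hence $\langle|B(y,\cdot)|^4\rangle\lesssim1/N$.

By Lemma 5(ii), the mean $\mathbb EF(y)=B(y,y)-\langle\phi\rangle$ has norm $O(\tau)$. It remains to treat $F_0=F-\mathbb EF$. Wick's formula gives

$$\mathbb E[F_0(y)\overline{F_0(y')}]=k(y'-y)\,\mathbb E[U(y)U(y')]+B(y,y')\overline{B(y',y)}. \tag{22}$$

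The quantity $\|\Gamma(w'F_0)\|^2$ is the double average of (22) multiplied by $G(y,y')k(y-y')$. The first term of (22) contributes $O(\tau^4)$, by (21) with $a(y)=\|U(y)\|$. By Hölder's inequality and (20), the second contributes at most a constant times

$$\max_y\ \langle G(y,\cdot)^2\rangle^{1/2}\langle|k(y-\cdot)|^4\rangle^{1/4}\langle|B(y,\cdot)|^4\rangle^{1/4}\lesssim N^{1/2}\cdot\tau^2N^{-1/4}\cdot N^{-1/4}=\tau^2 .$$

Finally, $\|\langle F_0\rangle\|^2$ is the double average of (22) itself. By the Schur test and (20), it is $O(\max_y\langle|k(y-\cdot)|\rangle+1/N)=O(\tau^2)$. ∎

### C. Proof of Proposition 1

Let $t_j$ be the last slot of scan $j$, so that $t_K=t^*$, and let $t_0=t_1-\Delta$. Abbreviate $h_{t_j}$ to $h_j$, and write $h_j=\tau h_{j-1}+\sqrt{1-\tau^2}\,w_j$. The field $w_j$ is independent of the seed and of everything up to $t_{j-1}$. Let $\Gamma_j=P$ for $j<K$ and $\Gamma_K=Q$. For $j<K$, define

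$$\phi_j=\bar h_jb_j,\qquad\alpha_j=\langle\phi_j\rangle .$$

*Recursion.* Lemma 6 gives $b_j=U_j+O(\tau\|b_{j-1}\|)$, where $U_j=2\,\mathrm{Re}\,\Gamma_j(w_j\phi_{j-1})$, and also $\|b_j\|\lesssim\|b_{j-1}\|$. Since $h_j=w_j+O(\tau)$ at each point, (19) yields

$$\phi_j=\bar w_jU_j+O(\tau\|b_{j-1}\|).$$

Apply Lemma 7 conditionally on the past at $t_{j-1}$, with $w=w_j$ and $w'=w_{j+1}$. For $1\le j<K$ this gives

$$\alpha_j=\alpha_{j-1}+O(\tau\|b_{j-1}\|), \tag{23}$$

$$b_{j+1}=2\,\mathrm{Re}\big(\alpha_{j-1}\Gamma_{j+1}w_{j+1}\big)+O(\tau\|b_{j-1}\|). \tag{24}$$

We show that at the end of the recursion the first term of (24) dominates the second.

*Upper bound by time reversal.* Since $p$ is symmetric, $\alpha_j=\langle\xi a_j\rangle$, where

$$a_j=\tau^{-j}PW_1PW_2\cdots PW_jP\bar h_j$$

does not depend on the seed. The normalization of $\xi$ gives $\|\alpha_j\|=\|a_j\|$. Clearly $\|a_0\|\lesssim1$.

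For $j\ge1$, the innermost factor $\tau^{-1}P(W_jP\bar h_j)$ has norm $O(1/\tau)$ by (19). It is determined by the channel and noise from the first slot of scan $j$ onward. The law of the channel and noise is invariant under time reversal, and the first slots of the scans are also spaced by $\Delta$. Lemma 6 therefore applies in reversed time, to real and imaginary parts separately. Each of the remaining $j-1$ steps multiplies the norm by $O(1)$, so $\|\alpha_j\|\lesssim1/\tau$.

By (24), $\|b_{j+2}\|\lesssim\tau^{-1}+\tau\|b_j\|$. Since $\|b_0\|\lesssim\sqrt{NL}\lesssim R^2$ and $\tau^{(K-2)/2}\le R^{-2}$, we obtain $\|b_{K-2}\|\lesssim1/\tau$. Writing $\alpha=\alpha_{K-2}$ and $a=a_{K-2}$, we conclude that

$$b_K=2\,\mathrm{Re}(\alpha\,Qw_K)+\mathcal E,\qquad\|\mathcal E\|\lesssim1. \tag{25}$$

*Lower bound by a test seed.* Let $h^\circ$ be the channel at slot $t_1-\lfloor\Delta/2\rfloor$. This slot precedes scan 1, and the correlation between $h^\circ$ and $h_1$ is $\sigma\asymp\sqrt\tau$. For the analysis only, run (8) from the seed $\xi^\circ=2\,\mathrm{Re}\,h^\circ$, using $\sigma^{-1}$ in place of $\tau^{-1}$ at $j=1$. Mark the resulting quantities with $\circ$, and let $h^\circ$ play the role of $h_0$.

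Lemma 7 with $\phi=1$ gives $\alpha_0^\circ=1+O(\tau)$, and Lemma 6 gives $\|b_j^\circ\|\lesssim1$. The derivation of (23) applies unchanged, except that the first error is $O(\sigma)$. By linearity in the seed,

$$(\tau/\sigma)\langle\xi^\circ a\rangle=\alpha^\circ_{K-2}=1+O(\sqrt\tau).$$

Thus $|\langle\xi^\circ a\rangle|\gtrsim\tau^{-1/2}$ with probability $1-O(\tau)$. By Markov's inequality, $\langle(\xi^\circ)^2\rangle\le\tau^{-1/8}$ with probability $1-O(\tau^{1/8})$. On both events, Cauchy–Schwarz gives $\langle|a|^2\rangle^{1/2}\gtrsim\tau^{-7/16}$.

Now return to the actual seed. Given the channel and the noise, either the real or the imaginary part of $\alpha=\langle\xi a\rangle$ is Gaussian with variance at least $\langle|a|^2\rangle/2$. Bounding its density yields

$$\Pr\big(|\alpha|<\tau^{-1/4}\big)=O(\tau^{1/8}+\tau^{3/16}). \tag{26}$$

*Locating the peak.* Let $\mathcal X'$ consist of the $\lceil|\mathcal X|/2\rceil$ points at which $\mathbb E\,\mathcal E(x)^2$ is smallest. This set is deterministic and, by stationarity, is the same in every epoch. By (25), each $\mathcal E(x)$ with $x\in\mathcal X'$ is a polynomial of norm $O(1)$. By (18) with $r$ large and a union bound, $\max_{\mathcal X'}|\mathcal E|\le\tau^{-1/4}$ with probability $1-O(1/R)$.

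Put $\psi=\arg\alpha$. Together with (26), this shows that with probability $1-O(R^{-c})$,

$$\max_{x\in\mathcal X'}\Big|\frac{b_K(x)}{2|\alpha|}-\mathrm{Re}\big(e^{\jmath\psi}Qw_K(x)\big)\Big|\le\frac12 .$$

By Lemma 5(iii), the fields $Qw_K-w_K$ and $Qw_K-h_K$ are circular Gaussian with pointwise variance at most $2\delta^2$ for large $R$. As $|\mathcal X|=O(R^3)$, both are bounded by $3\delta\sqrt{\ln R}$ on $\mathcal X$ with probability $1-O(1/R)$. Since $\hat x$ maximizes $b_K$ over $\mathcal X'$, on these events

$$|h_K(\hat x)|\ge\mathrm{Re}\big(e^{\jmath\psi}h_K(\hat x)\big)\ge\max_{\mathcal X'}\mathrm{Re}\big(e^{\jmath\psi}w_K\big)-6\delta\sqrt{\ln R}-1 .$$

The phase $\psi$ is independent of $w_K$, and $\ln|\mathcal X'|=d\ln R+O(1)$. By Lemma 1(ii), the right side is at least $(1-8\delta)\sqrt{d\ln R}$ with probability $1-O(R^{-c})$. ∎
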